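# ALMOST LINEAR REDUCTIONS BETWEEN THE 3-COUPLING PROBLEM AND BOUNDED SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing the $L^2$-Wasserstein barycenter of Gaussian measures to high accuracy. Consider a feasible semidefinite program with an $N\times N$ variable $0\le Z\le I$, objective and constraint coefficients in $[-1,1]$, and $M$ nonzero constraint coefficients. Put $s=N^2+M$. We show that an $\varepsilon$-feasible and $\varepsilon$-optimal solution can be read off from the barycenter of three equally weighted Gaussian measures. Their dimension is only $s^{1/2+o(1)}$, and their condition number is polynomial in $s/\varepsilon$. Consequently, for each fixed $n\ge3$, the Gaussian $n$-coupling problem and bounded feasible semidefinite programming have the same running time exponent in the problem size, among algorithms that depend polynomially on the number of bits. Such a barycenter algorithm with exponent less than four in the dimension would give a subquadratic solver for general sparse linear systems.

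*2020 Mathematics Subject Classification.* Primary 90C22, 90C60, 49Q22.

*Key words and phrases.* $n$-coupling problem, Wasserstein barycenter, Gaussian measure, semidefinite programming, fine-grained complexity.

## 1. Introduction

Let $\mu_1,\dots,\mu_n$ be probability measures on $\mathbb R^d$ with finite second moments, and let $w_1,\dots,w_n$ be positive weights with sum one. The *$n$-coupling problem* [15, 18] asks for a joint law of random vectors $\xi_j\sim\mu_j$ that maximizes $\mathbb E|\sum_jw_j\xi_j|^2$. Agueh and Carlier [3] identified the law of the optimal average with the barycenter of the $\mu_j$ for the Wasserstein distance $d_W$. For centered Gaussian measures with positive definite covariance matrices $A_j$, the barycenter is Gaussian, and its covariance matrix $\Omega$ minimizes

$$f(X)=\sum_{j=1}^nw_jd_W^2(X,A_j),\qquad d_W^2(X,A)=\operatorname{tr}(X+A)-2\operatorname{tr}(A^{1/2}XA^{1/2})^{1/2}.\tag{1}$$

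For $n=2$, a few matrix products, inverses and square roots give $\Omega$. For $n\ge3$ one uses iterative methods. Álvarez-Esteban et al. [6] proved the convergence of a fixed point iteration. Kum and Yun [16] singled out the efficient computation of $\Omega$ as the open issue, and obtained sublinear rates for gradient projection methods from the convexity of $f$. Strong convexity was established in [9], and linear rates for Riemannian gradient methods in [5, 11]. The best dimension-free bound we know of in the literature is Afham's $O(\kappa^{3/2}\log(1/\varepsilon))$ iterations [1], where

$$\kappa=\max_j\lambda_{\max}(A_j)\big/\min_j\lambda_{\min}(A_j).$$

These methods have cheap iterations, but the bounds on their number grow at least like a power of $\kappa$. One can instead write (1) as a semidefinite program [2, 5]. The cost is then polynomial in $\log\kappa$, but involves a much higher power of $d$. It is natural to hope that the special form of (1) allows a method with both advantages, at least for $n=3$.

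We prove that, as far as the exponent of the running time is concerned, this special form gives no advantage. Take any feasible semidefinite program with an $N\times N$ variable $0\le Z\le I$ and $M$ nonzero constraint coefficients. Scale its coefficients into $[-1,1]$ and let $s=N^2+M$. We construct three matrices of order $d=s^{1/2+o(1)}$, with $\kappa$ polynomial in $s/\varepsilon$, whose barycenter solves the program with error $\varepsilon$ in the constraints and the objective (Theorem 5.2). The three matrices have only $s^{1+o(1)}$ entries, whatever the sparsity pattern of the program.

Let $L$ bound the number of bits in the data, in the accuracy and in the lower bound on the eigenvalues of the $A_j$. It follows that, for fixed $n\ge3$ and $a\ge1$, the barycenter can be computed in time $d^{2a+o(1)}L^{O(1)}$ if and only if all such programs can be solved in time $s^{a+o(1)}L^{O(1)}$ (Theorem 6.1). For example, a barycenter method with polylogarithmically many iterations of cubic cost would give the exponent $3/2$ for these programs and for sparse linear systems. The best exponent we know of for sparse linear systems is $2$ [14].

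Hardness was previously established for barycenters of discrete measures, which are NP-hard to compute when the dimension and the number of measures grow [4]. The Gaussian problem is solvable in polynomial time, so a finer comparison is needed. Our models are the size-preserving reductions of Kyng and Zhang [17] for structured linear systems, and of Ding, Kyng and Zhang [13] from linear programming to two-commodity flow. The proof uses Behrend's progression-free sets [8], the graphs of Ruzsa and Szemerédi [19], and Batcher's sorting network [7]. Progression-free sets serve a related purpose in fast matrix multiplication [12]. We also use the observation in [16, Section 2] that a congruence of the $A_j$ can absorb a change in the linear term of $f$.

Section 2 recalls the coupling form of (1) and defines the programs under study. Section 3 factors an arbitrary sparse linear map into a few matrix multiplications. Section 4 shows that three Gaussian marginals can simulate any number of marginal constraints. Section 5 combines the two constructions, Section 6 derives the equivalence of running times, and Section 7 discusses limitations and open questions.

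## 2. The $n$-coupling problem

All matrices are real. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle X,Y\rangle=\operatorname{tr}X^TY$, and $\le$ for the Löwner order. All random vectors are centered and jointly Gaussian. We put $\operatorname{Cov}\xi=\mathbb E\xi\xi^T$ and $\|\xi\|_2^2=\mathbb E|\xi|^2$. The Cauchy–Schwarz inequality gives

$$\|\operatorname{Cov}\xi-\operatorname{Cov}\zeta\|_F\le\|\xi-\zeta\|_2\,(\|\xi\|_2+\|\zeta\|_2).\tag{2}$$

We use the following standard facts [3, 10]. The function $d_W$ is a metric on positive semidefinite matrices, and

$$d_W(X,A)=\min_{\operatorname{Cov}\xi=X,\ \operatorname{Cov}\zeta=A}\|\xi-\zeta\|_2=\min_{U\text{ orthogonal}}\|X^{1/2}-A^{1/2}U\|_F.\tag{3}$$

If all $A_j>0$, then $f$ has a unique minimizer $\Omega$, and $0<\Omega\le\max_j\lambda_{\max}(A_j)I$. Let $\#$ be the matrix geometric mean, which is monotone in both arguments. The matrices $T_j=A_j\#\Omega^{-1}$ satisfy

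$$T_j\Omega T_j=A_j,\qquad\sum_jw_jT_j=I,\tag{4}$$

and the second equation characterizes $\Omega$.

A *coupling* is a tuple $(\xi_1,\dots,\xi_n)$ with $\operatorname{Cov}\xi_j=A_j$. Its average is $\bar\xi=\sum_jw_j\xi_j$. The next lemma is an approximate form of the usual correspondence between barycenters and couplings.

**Lemma 2.1.** *Let $A_j\ge0$, and let $\mu$ be the maximum of $\|\bar\xi\|_2^2$ over all couplings. If $X\ge0$ and $f(X)\le\inf f+\delta$, then there are a coupling and a vector $\xi$ with $\operatorname{Cov}\xi=X$ such that*

$$\|\xi-\bar\xi\|_2^2+\big(\mu-\|\bar\xi\|_2^2\big)\le\delta.$$

*Proof.* For every coupling and every $\xi$,

$$\sum_jw_j\|\xi-\xi_j\|_2^2=\|\xi-\bar\xi\|_2^2+\sum_jw_j\operatorname{tr}A_j-\|\bar\xi\|_2^2.$$

Taking an optimal coupling and $\xi=\bar\xi$ gives $\inf f\le\sum_jw_j\operatorname{tr}A_j-\mu$. Now take $\xi=X^{1/2}g$ and $\xi_j=A_j^{1/2}U_jg$, where $g$ is standard Gaussian and $U_j$ attains the minimum in (3). The left side equals $f(X)$, and the claim follows. □

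**Definition.** A *bounded program* is a feasible problem of the form

$$\mathrm{opt}=\min\{\langle C,Z\rangle:\ \langle F_i,Z\rangle=b_i\ (1\le i\le m),\ 0\le Z\le I\},\tag{5}$$

where $m\ge1$, and $C$ and $F_i\ne0$ are symmetric of order $N$. Its *size* is $s=N^2+M$, where $M$ is the total number of nonzero entries of the $F_i$. It is *normalized* if all entries of $C$ and the $F_i$ lie in $[-1,1]$. An *$\varepsilon$-solution* is a matrix $0\le Z\le I$ with

$$\sum_i(\langle F_i,Z\rangle-b_i)^2\le\varepsilon^2,\qquad\langle C,Z\rangle\le\mathrm{opt}+\varepsilon.$$

A standard form semidefinite program with a known bound on the norm of an optimal solution takes the form (5) after scaling.

## 3. Factorization of sparse linear maps

Constraints on covariance matrices naturally involve maps $Y\mapsto PYQ^T$, while the constraints in (5) have no such structure. This section bridges the gap. Call a linear map between matrix spaces *elementary* if it has the form

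$$\Phi(Y)=PYQ^T+P'YQ'^T,$$

with all entries of $P,Q,P',Q'$ in $[-1,1]$. Norms of such maps are taken with respect to $\|\cdot\|_F$. Throughout, $p=2^k$ with $k\ge1$, and $\circ$ is the entrywise product.

**Lemma 3.1.** *Let $W$ be a $2p\times p$ matrix with entries in $[-1,1]$. The map $Y\mapsto W\circ Y$ is a product of $2k+3$ elementary maps between matrices with at most $h=p\,2^{O(\sqrt k)}$ rows and columns. One factor has norm at most $\sqrt2\,p$, and the others are contractions.*

*Proof.* We first recall Behrend's digit construction. Put $t=\lceil\sqrt{k+1}\rceil$ and $\beta=2^{t+1}$. For $x\in\{0,\dots,2^t-1\}^t$, let

$$\nu(x)=\sum_{i=1}^tx_i\beta^{i-1}+\beta^t|x|^2.$$

No carries occur in the first $t$ digits when two such numbers are added. Hence $\nu(x)+\nu(y)=2\nu(z)$ implies $x+y=2z$ and $|x|^2+|y|^2=2|z|^2$, so $x=y=z$. There are $2^{t^2}\ge2p$ such numbers, each at most $2^{t^2+O(t)}$. Choose $2p$ of them, $\nu_1,\dots,\nu_{2p}$, and put $h=2\max_i\nu_i+p$.

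Index the columns of $Y$ by $0,\dots,p-1$ and the coordinates of $\mathbb R^h$ by $0,\dots,h-1$. Define $h\times2p$ matrices by $Ee_i=e_{\nu_i}$ and $E'e_i=e_{2\nu_i}$. Let $\sigma$ shift column $j$ of an $h\times p$ matrix cyclically down by $j$ places, for each $j$. It is the product of the $k$ elementary isometries

$$Y\mapsto Y(I-D_l)+\Pi^{2^l}YD_l\qquad(0\le l<k),$$

where $\Pi$ is the cyclic shift and the diagonal projection $D_l$ selects the columns whose $l$th binary digit is one. The inverse of $\sigma$ factors in the same way.

Define an $h\times h$ matrix $H$ by

$$H_{2\nu_i+j,\ \nu_i+j}=W_{ij},$$

with zeros elsewhere. These positions are distinct, since the difference of the two indices determines $i$, and then $j$. Thus $\|H\|\le\|W\|_F\le\sqrt2\,p$. We claim that

$$W\circ Y=E'^T\sigma^{-1}\big(H\,\sigma(EY)\big).$$

The $(i,j)$ entry on the right is $\sum_{i'}H_{2\nu_i+j,\,\nu_{i'}+j}Y_{i'j}$. A term can be nonzero only if its position in $H$ equals $(2\nu_{i''}+j'',\nu_{i''}+j'')$ for some $i'',j''$. Subtracting the indices gives $2\nu_i=\nu_{i'}+\nu_{i''}$. Therefore $i=i'=i''$ and $j=j''$, and the sum is $W_{ij}Y_{ij}$. □

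**Theorem 3.2.** *Let $\mathcal A:\mathbb R^{p\times p}\to\mathbb R^{p\times p}$ be a linear map whose matrix has at most $p^2$ nonzero entries, all in $[-1,1]$. Then*

$$\mathcal A=\Phi_\ell\cdots\Phi_1,\qquad\ell=O(k^3),$$

*where the $\Phi_t$ are elementary maps between matrices with at most $h=p\,2^{O(\sqrt k)}$ rows and columns. Every product of consecutive factors has norm at most $(9p^2)^9$. The factors can be found in $p^{2+o(1)}$ operations, and each of their coefficients is $0$, $\pm1$ or an entry of $\mathcal A$.*

*Proof.* Identify $\mathbb R^{p\times p}$ with $\mathbb R^{p^2}$ by reading the rows in order. Suppose first that $\mathcal A$ is *monomial*, meaning that its matrix has at most one nonzero entry in each row and column. Then $\mathcal A$ is a permutation of the entries followed by an entrywise multiplication.

Batcher's bitonic network [7] sorts $2^{2k}$ keys in $k(2k+1)$ rounds. Each round exchanges some pairs of positions whose binary addresses differ only in one specified digit. Sorting the entries by their destinations writes $\mathcal A$ as a product of $O(k^2)$ contractions of the form

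$$Y\mapsto W\circ Y+W'\circ\varphi(Y).\tag{6}$$

Here $\varphi$ flips one digit of the address, so it permutes the rows or the columns of $Y$. In a sorting round, $W'$ marks the exchanged positions and $W$ marks the others. In the final multiplication, $W'=0$.

To evaluate (6), stack $Y$ above $\varphi(Y)$, apply Lemma 3.1, and add the two halves. The first and last steps are elementary and have norm $\sqrt2$. This uses $2k+5$ factors, and every consecutive product of them has norm at most $3p$. A consecutive product in the whole factorization contains at most two incomplete maps (6), so its norm is at most $9p^2$.

For general $\mathcal A$, list its nonzero entries once by rows and once by columns. This gives $\mathcal A=\mathcal S_1\mathcal M\mathcal S_2^*$. The map $\mathcal S_1$ sums over the consecutive intervals of the first list that belong to the individual rows. The map $\mathcal S_2$ does the same for the columns in the second list. The monomial map $\mathcal M$ passes from the second list to the first and multiplies by the entries of $\mathcal A$.

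Each $\mathcal S_i$ has the form $\mathcal M''\mathcal P^{-1}\mathcal M'\mathcal P$, with $\mathcal M'$ and $\mathcal M''$ monomial. Namely, $\mathcal P$ forms all prefix sums, and $\mathcal M'$ moves the value at the end of the $l$th nonempty interval to position $l$. Then $\mathcal P^{-1}$ takes successive differences, and $\mathcal M''$ moves the interval sums to their places and discards the rest. Both $\mathcal P$ and $\mathcal P^{-1}$ have norm at most $p^2$ and are elementary:

$$\mathcal P(Y)=YU+(U^T-I)Y\mathbf 1\mathbf 1^T,\qquad\mathcal P^{-1}(Y)=Y(I-V^T)-VYe_pe_1^T.$$

Here indices run from $1$ to $p$, the matrix $U$ is upper triangular with all entries on and above the diagonal equal to one, and $V$ has ones on the subdiagonal and zeros elsewhere.

Adjoints of monomial maps are monomial, and adjoints of elementary maps are elementary. Thus $\mathcal A$ is a product of five monomial maps and four elementary maps of norm at most $p^2$. The bounds follow from the monomial case. The construction consists of sorting and of writing down $O(\ell)$ matrices of order at most $h$. □

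## 4. Reduction to three marginals

**Definition.** A *marginal program* is a feasible problem of the form

$$\mathrm{opt}_0=\min\{\langle C_0,X\rangle:\ K_iXK_i^T=B_i\ (1\le i\le r),\ X\ge0\}.\tag{7}$$

Here $C_0$ is symmetric of order $q_0$, and $K_i$ has size $q_i\times q_0$. Let $K$ be the matrix obtained by stacking $K_1,\dots,K_r$. We require its first $q_0$ rows to form the identity matrix. The *dimension* of the program is $q=q_1+\dots+q_r$.

Thus (7) prescribes the laws of $r$ linear images of a Gaussian vector. We replace these by three laws. The idea is to prescribe the covariance matrices of $y$, $y+z$ and $y+\Lambda z$, where $y$ is very large and $\Lambda$ is a different scalar on each block of $z$. A quadratic polynomial is determined by three values, so this fixes the diagonal blocks of $\operatorname{Cov}z$. The other blocks remain free, because the correlation between $y$ and $z$ can compensate for them.

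Let $\Theta\ge2$ bound $q$ and the absolute values of the entries of $K$, $C_0$ and the $B_i$. In this section, $O_*(t)$ denotes a number or matrix of norm at most $\Theta^ct$, for an absolute constant $c$. We take $0<\theta\le\Theta^{-c_0}$, where the absolute constant $c_0$ is large compared with the finitely many exponents $c$ that occur. Feasible matrices satisfy $\operatorname{tr}X\le\sum_i\operatorname{tr}B_i$, so $\mathrm{opt}_0=O_*(1)$.

Put $\lambda_i=i+1$ and

$$\Lambda=\operatorname{diag}(\lambda_1I_{q_1},\dots,\lambda_rI_{q_r}),\qquad B=\operatorname{diag}(B_1,\dots,B_r)+\theta^3I,$$

$$D_1=\theta^{-4}I,\qquad D_2=\theta^{-4}I+B,\qquad D_3=\theta^{-4}I+\Lambda B\Lambda.$$

Let $\pi:\mathbb R^q\to\mathbb R^{q_0}$ keep the first $q_0$ coordinates, so that $\pi K=I$. For $\eta=(\eta_1,\eta_2,\eta_3)\in\mathbb R^{3q}$, set

$$z=\eta_2-\eta_1,\qquad x=\pi z,\qquad e=z-Kx,\qquad e'=\eta_3-\eta_1-\Lambda z.$$

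Define the matrix $J$ by $x=J\eta$, and the symmetric matrix $G$ by

$$\eta^TG\eta=x^TC_0x+\theta^{-2}|e|^2+\theta^{-10}|e'|^2.\tag{8}$$

Call a random vector $\eta$ *admissible* if $\operatorname{Cov}\eta_j=D_j$ for $j=1,2,3$.

**Lemma 4.1.**

(a) *Some admissible $\eta$ satisfies $\mathbb E\eta^TG\eta\le\mathrm{opt}_0+O_*(\theta)$.*

(b) *If $\eta$ is admissible and $\mathbb E\eta^TG\eta\le\mathrm{opt}_0+1$, then $\|x\|_2=O_*(1)$ and $K_i(\operatorname{Cov}x)K_i^T=B_i+O_*(\theta)$ for all $i$.*

*Proof.* (a) Let $\operatorname{Cov}x_*$ solve (7), and put $z=Kx_*+\theta^{3/2}g$ with $g$ standard Gaussian and independent of $x_*$. Then $\Sigma=\operatorname{Cov}z$ satisfies $\Sigma\ge\theta^3I$, and $H=\Sigma-B$ has zero diagonal blocks. In particular, $\operatorname{tr}\Sigma=\operatorname{tr}B$, so $H=O_*(1)$. Define a block matrix $R=O_*(1)$ by

$$R_{ii}=0,\qquad R_{ij}=\frac{\lambda_i(\lambda_j-1)}{\lambda_i-\lambda_j}H_{ij}\quad(i\ne j).$$

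The $(i,j)$ block of $R^T$ is $-\lambda_j(\lambda_i-1)(\lambda_i-\lambda_j)^{-1}H_{ij}$. It follows that

$$R+R^T=-H,\qquad R\Lambda+\Lambda R^T=-\Lambda H\Lambda.\tag{9}$$

Since $R\Sigma^{-1}R^T\le\theta^{-3}\|R\|^2I\le\theta^{-4}I$, there is a Gaussian vector $y$ with $\operatorname{Cov}y=\theta^{-4}I$ and $\mathbb Eyz^T=R$. By (9), the vector $\eta=(y,\,y+z,\,y+\Lambda z)$ is admissible. For this vector,

$$e'=0,\qquad e=\theta^{3/2}(g-K\pi g),\qquad\mathbb Ex^TC_0x=\mathrm{opt}_0+\theta^3\operatorname{tr}C_0.$$

Substitution in (8) proves (a).

(b) Admissibility gives $\|\eta\|_2=O_*(\theta^{-2})$, and hence $\mathbb Ex^TC_0x=O_*(\theta^{-4})$. By (8), $\|e'\|_2=O_*(\theta^3)$. Inequality (2) now yields

$$\operatorname{Cov}(\eta_1+\Lambda z)=\operatorname{Cov}(\eta_3-e')=D_3+O_*(\theta).$$

We also have $\operatorname{Cov}(\eta_1+z)=D_2$. With $\Sigma=\operatorname{Cov}z$ and $R=\mathbb E\eta_1z^T$, the diagonal blocks of these two identities read

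$$\begin{aligned}\lambda_i(R_{ii}+R_{ii}^T)+\lambda_i^2\Sigma_{ii}&=\lambda_i^2(B_i+\theta^3I)+O_*(\theta),\\ R_{ii}+R_{ii}^T+\Sigma_{ii}&=B_i+\theta^3I.\end{aligned}$$

Subtract $\lambda_i$ times the second from the first. Since $\lambda_i^2-\lambda_i\ge2$, we obtain $\Sigma_{ii}=B_i+O_*(\theta)$. Thus $\|z\|_2$ and $\|x\|_2$ are $O_*(1)$. A second use of (8) gives $\|e\|_2=O_*(\theta)$. Finally, (2) gives $K(\operatorname{Cov}x)K^T=\operatorname{Cov}(z-e)=\Sigma+O_*(\theta)$, which proves (b). □

It remains to make a barycenter minimize the quadratic form (8). We do this by a congruence close to the identity. Let $E_j$ embed $\mathbb R^q$ as the $j$th block of $\mathbb R^{3q}$, and define

$$S=I-\theta^{25}G,\qquad A_j=9\,SE_jD_jE_j^TS+\theta^{56}I\qquad(j=1,2,3).\tag{10}$$

**Theorem 4.2.** *For a marginal program (7) and $0<\theta\le\Theta^{-c_0}$, the matrices (10) have order $3q$ and satisfy $\theta^{56}I\le A_j\le\theta^{-5}I$. Give them equal weights. If $X\ge0$ and $f(X)\le f(\Omega)+\theta^{26}$, then $\widehat X=JXJ^T$ satisfies*

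$$\|K_i\widehat XK_i^T-B_i\|_F\le\Theta^{c_0}\theta\quad(1\le i\le r),\qquad\langle C_0,\widehat X\rangle\le\mathrm{opt}_0+\Theta^{c_0}\theta.$$

*Proof.* Since $G=O_*(\theta^{-10})$, we have $\|S-I\|\le1/2$. This gives the bounds on $A_j$ and shows that $S$ is invertible.

Let $A_j^0=A_j-\theta^{56}I$, and let $f_0$ be the function (1) for these matrices. Adding independent noise shows that $d_W(A_j,A_j^0)\le\sqrt{3q}\,\theta^{28}$. By the triangle inequality, $|\sqrt f-\sqrt{f_0}|\le\sqrt{3q}\,\theta^{28}$ everywhere. Since $\inf f_0\le f_0(0)=O_*(\theta^{-4})$, it follows that

$$f_0(X)\le\inf f_0+O_*(\theta^{26}).$$

The couplings of the $A_j^0$ are exactly the triples $\xi_j=3SE_j\eta_j$ with $\eta$ admissible. Indeed, $S^{-1}\xi_j/3$ has covariance $E_jD_jE_j^T$, so it lies in the range of $E_j$. The average of such a coupling is $S\eta$. We have $\|S\eta-\eta\|_2=\theta^{25}\|G\eta\|_2=O_*(\theta^{13})$, and therefore

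$$\|S\eta\|_2^2=\sum_j\operatorname{tr}D_j-2\theta^{25}\,\mathbb E\eta^TG\eta+O_*(\theta^{26}).\tag{11}$$

Apply Lemma 2.1 to $f_0$. It gives a vector $\xi$ with $\operatorname{Cov}\xi=X$ and an admissible $\eta$ such that $\|\xi-S\eta\|_2=O_*(\theta^{13})$ and (11) is within $O_*(\theta^{26})$ of its maximum. Comparison with the vector of Lemma 4.1(a) yields

$$\langle C_0,\operatorname{Cov}x\rangle\le\mathbb E\eta^TG\eta\le\mathrm{opt}_0+O_*(\theta).$$

Hence Lemma 4.1(b) applies. Finally, $\|J\xi-x\|_2=O_*(\theta^{13})$ and $\|x\|_2=O_*(1)$, so (2) gives $\widehat X=\operatorname{Cov}x+O_*(\theta^{13})$. Both assertions follow. □

For example, the semidefinite relaxation of Max-Cut on $N$ vertices is (7) with $K=I$, $q_i=1$ and $B_i=1$. It is therefore solved, to any prescribed accuracy, by one barycenter of three matrices of order $3N$.

## 5. Semidefinite programs as barycenters

Fix a normalized bounded program (5). We first turn it into a marginal program of dimension $s^{1/2+o(1)}$.

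Let $p$ be the least power of two with $p^2\ge s$, and write $Y^\circ$ for the leading $N\times N$ block of a matrix $Y$. Let $\mathcal A(Y)\in\mathbb R^{p\times p}$ contain the numbers $\langle F_i,Y^\circ\rangle$ in its first $m$ positions, and zeros elsewhere. Factor $\mathcal A$ by Theorem 3.2 and pad with zeros, so that each factor

$$\Phi_t(Y)=P_tYQ_t^T+P_t'YQ_t'^T$$

acts on $h\times h$ matrices.

Let $\rho$ be the least power of two with $\rho\ge\sqrt h\,(9p^2)^9$, and replace $\Phi_1$ by $\Phi_1/\rho$. Then

$$\|Y\|\le1\quad\Longrightarrow\quad\|\Phi_t\cdots\Phi_1Y\|_F\le1\qquad(1\le t\le\ell).\tag{12}$$

Let $Y_*$ contain $(2b_i-\operatorname{tr}F_i)/\rho$ in the position of the $i$th constraint, and zeros elsewhere. For $Z(Y)=\frac14(2I+Y^\circ+Y^{\circ T})$, we have

$$\Big(\sum_i(\langle F_i,Z(Y)\rangle-b_i)^2\Big)^{1/2}=\frac\rho2\,\|\Phi_\ell\cdots\Phi_1Y-Y_*\|_F.\tag{13}$$

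The variable of the marginal program is the covariance matrix of $(u,v)$, where

$$u=(u_0,u_0',\dots,u_\ell,u_\ell'),\qquad v=(v_0,v_0',\dots,v_\ell,v_\ell'),$$

and each block lies in $\mathbb R^h$. The first two constraints are $\operatorname{Cov}u=I$ and $\operatorname{Cov}v=I$. For linear images $Pu$ and $Qv$, let $[Pu,Qv]=Y$ denote the marginal constraint

$$\operatorname{Cov}\begin{pmatrix}Pu\\Qv\end{pmatrix}=\begin{pmatrix}PP^T&Y\\Y^T&QQ^T\end{pmatrix}.$$

Put $\tilde u_t=P_tu_{t-1}+P_t'u_{t-1}'$ and $\tilde v_t=Q_tv_{t-1}+Q_t'v_{t-1}'$. The remaining constraints are

$$[u_t,v_t']=0,\quad[u_t',v_t]=0,\quad[u_t+u_t',\,v_t-v_t']=0\qquad(0\le t\le\ell),\tag{14}$$

$$[u_t,\tilde v_t]=0,\quad[\tilde u_t,v_t]=0,\quad[u_t+\tilde u_t,\,v_t-\tilde v_t]=0\qquad(1\le t\le\ell),\tag{15}$$

$$[u_\ell,v_\ell]=Y_*.\tag{16}$$

Let $J_0$ send $(u,v)$ to the first $N$ coordinates of $(u_0+v_0)/2$, and take $C_0=J_0^TCJ_0$. The dimension of this program is

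$$q=O(\ell h)\le\sqrt s\;2^{O(\sqrt{\log s})}.\tag{17}$$

**Lemma 5.1.**

(a) *This program is feasible, and $\mathrm{opt}_0\le\mathrm{opt}$.*

(b) *Suppose that $\widehat X\ge0$ satisfies each constraint with Frobenius error at most $\delta$. Then $\widehat Z=J_0\widehat XJ_0^T$ satisfies $0\le\widehat Z\le(1+\delta)I$ and*

$$\Big(\sum_i(\langle F_i,\widehat Z\rangle-b_i)^2\Big)^{1/2}\le s^{O(1)}\delta.$$

*Proof.* (a) Let $Z$ be feasible for (5). Let $Y_0$ be $2Z-I$ padded with zeros, and put $Y_t=\Phi_tY_{t-1}$. By (12), the matrix $\mathbf Y=\operatorname{diag}(Y_0,Y_0,\dots,Y_\ell,Y_\ell)$ is a contraction. By (13), $Y_\ell=Y_*$. Hence

$$\widehat X=\begin{pmatrix}I&\mathbf Y\\\mathbf Y^T&I\end{pmatrix}\ge0$$

satisfies all the constraints, and $J_0\widehat XJ_0^T=Z$.

(b) Let $(u,v)$ have covariance $\widehat X$, and put $Y_t=\mathbb Eu_tv_t^T$. Expand the third constraint in (14) and use the first two, and then do the same in (15). This gives

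$$\|Y_t-\mathbb Eu_t'v_t'^T\|_F\le3\delta,\qquad\|Y_t-\mathbb E\tilde u_t\tilde v_t^T\|_F\le3\delta.$$

Now expand $\mathbb E\tilde u_t\tilde v_t^T$. Its two mixed terms are controlled by (14), and all coefficient matrices have norm at most $h$. Therefore $\|Y_t-\Phi_tY_{t-1}\|_F\le(3+5h^2)\delta$. Next,

$$Y_\ell-\Phi_\ell\cdots\Phi_1Y_0=\sum_{t=1}^\ell\Phi_\ell\cdots\Phi_{t+1}(Y_t-\Phi_tY_{t-1}).$$

The bound on consecutive products in Theorem 3.2, together with (16), shows that (13) is at most $s^{O(1)}\delta$ for $Y=Y_0$. The first two constraints give $\|\widehat Z-Z(Y_0)\|_F\le\delta$. Since $\|\mathcal A\|\le\sqrt s$, the residual bound follows. The upper bound on $\widehat Z$ follows from

$$\operatorname{Cov}\frac{u_0+v_0}2\le\frac{\operatorname{Cov}u_0+\operatorname{Cov}v_0}2\le(1+\delta)I.\qquad\square$$

The entries of $K$, $C_0$ and $Y_*$ lie in $[-1,1]$, and those of the $B_i$ are at most $q$ in absolute value. We may thus take $\Theta=q$ in Theorem 4.2. The complete reduction follows, where $c_1$ is a sufficiently large absolute constant.

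---

**Algorithm 1** (Reduction to three Gaussian measures)

The input is a normalized bounded program (5) and $0<\varepsilon\le1/2$.

**Step 1.** Form the marginal program above.

**Step 2.** Let $\delta$ and $\theta$ be the largest powers of two with $\delta\le\varepsilon s^{-c_1}$ and $\theta\le\delta q^{-c_0}$. Form $A_1,A_2,A_3$ by (10).

**Step 3.** Find an approximation $X$ of their equally weighted barycenter $\Omega$.

**Step 4.** Return $Z=(1-3\delta)\big(J_0JXJ^TJ_0^T+\delta I\big)$.

---

An *$L$-bit number* will mean an integer multiple of $2^{-L}$ of absolute value at most $2^L$. Time is measured in bit operations on a random access machine.

**Theorem 5.2.** *There is an absolute constant $c$ such that the following holds for every normalized bounded program of size $s$ and every $0<\varepsilon\le1/2$. Put $\gamma=(\varepsilon/s)^c$.*

(a) *The three matrices in Algorithm 1 have order $d\le\sqrt s\;2^{c\sqrt{\log s}}$ and satisfy $\gamma I\le A_j\le\gamma^{-1}I$.*

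(b) *The output is an $\varepsilon$-solution if $X\ge0$ and $f(X)\le f(\Omega)+\gamma$. It is also an $\varepsilon$-solution if $X$ is symmetric and $\|X-\Omega\|_F\le\gamma$.*

(c) *Suppose that the data are $L$-bit numbers, $\varepsilon\ge2^{-L}$, and $X$ has $O(L+\log s)$-bit entries. Then Steps 1, 2 and 4 take time $s^{1+o(1)}L^{O(1)}$, apart from a bounded number of products of matrices of order at most $d$. All numbers involved have $O(L+\log s)$ bits.*

*Proof.* We have $d=3q$, and $\gamma\le\theta^{56}$ when $c$ is large enough. Thus (a) follows from (17) and Theorem 4.2.

For (b), put $Z'=J_0JXJ^TJ_0^T$. In the first case, Theorem 4.2 and Lemma 5.1 show that $0\le Z'\le(1+\delta)I$, that $\langle C,Z'\rangle\le\mathrm{opt}+\delta$, and that the residual of $Z'$ is at most $s^{O(1)}\delta$. This applies in particular to $X=\Omega$. In the second case, $\|J_0J\|\le1$ shows that $Z'$ is within $\gamma\le\delta$ of the matrix obtained from $\Omega$.

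In both cases $-\delta I\le Z'\le(1+2\delta)I$. Hence $0\le Z\le I$ and $\|Z-Z'\|_F\le s^{O(1)}\delta$. The constraint map and the objective have norm at most $\sqrt s$. The residual of $Z$ and its excess over $\mathrm{opt}$ are therefore at most $s^{O(1)}\delta$, with an exponent independent of $c_1$. This is at most $\varepsilon$ when $c_1$ is large enough.

For (c), Theorem 3.2 produces $K$ within the stated time. The $B_i$ are the diagonal blocks of $KK^T$, with $Y_*$ inserted in the last one. The matrices $C_0$, $G$, $A_j$ and $Z$ each need a bounded number of further products. Since $\rho$, $\delta$ and $\theta$ are powers of two with exponents $O(L+\log s)$, all of this arithmetic is exact with $O(L+\log s)$ bits. □

## 6. Equivalence of running times

In the *barycenter problem*, the input consists of matrices $A_j\ge2^{-L}I$ of order $d$ with $L$-bit entries, and weights proportional to positive integers $m_j\le2^L$. The task is to find a symmetric $X$ with $\|X-\Omega\|_F\le2^{-L}$. Note that $\log\kappa=O(L+\log d)$.

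**Theorem 6.1.** *Fix an integer $n\ge3$ and a real number $a\ge1$. The following are equivalent.*

(i) *The barycenter problem for three equally weighted matrices can be solved in time $d^{2a+o(1)}L^{O(1)}$.*

(ii) *The barycenter problem for $n$ matrices can be solved in time $d^{2a+o(1)}L^{O(1)}$.*

(iii) *A $2^{-L}$-solution of every bounded program of size $s$ with $L$-bit data can be found in time $s^{a+o(1)}L^{O(1)}$.*

*Proof.* (ii)⇒(i). Repeat the third matrix $n-2$ times, and use weights proportional to $(n-2,n-2,1,\dots,1)$.

(i)⇒(iii). Dividing the data by $2^L$ and doubling $L$, we may assume that the program is normalized. Run Algorithm 1. By Theorem 5.2, Step 3 is a barycenter problem of order $s^{1/2+o(1)}$ with $O(L+\log s)$ bits, so it takes the required time.

It remains to perform the matrix products in Theorem 5.2(c). The barycenter algorithm can do this too. Let $H$ be a symmetric integer matrix and let $t\|H\|\le1/2$. By (4), the equally weighted barycenter of the commuting matrices $I$, $I$ and $I+tH$ is

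$$\Big(\frac{2I+(I+tH)^{1/2}}3\Big)^2=I+\frac t3H-\frac{t^2}{18}H^2+O(t^3\|H\|^3).$$

Take $t$ to be a power of two that is a small constant multiple of $(1+\|H\|_F)^{-3}$, and compute this barycenter with error $t^3$. Rounding then determines the integer matrix $H^2$. For square integer matrices $P$ and $Q$, the product $PQ$ is the upper right block of $H^2$ when

$$H=\begin{pmatrix}0&P&0\\P^T&0&Q\\0&Q^T&0\end{pmatrix}.$$

After padding and clearing denominators, each product therefore costs one barycenter problem of order $O(d)$ with $O(L+\log s)$ bits.

(iii)⇒(ii). The barycenter is homogeneous in the $A_j$. After scaling by a power of two, we may assume that $\alpha I\le A_j\le I/n$, where $\log(1/\alpha)=O(L+\log d)$. Consider the following program for a block matrix $W$ of order $nd$:

$$\min\Big\{-\sum_{i,j}m_im_j\operatorname{tr}W_{ij}:\ W_{jj}=A_j\ (1\le j\le n),\ 0\le W\le I\Big\}.$$

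We impose one equation for each entry of each $W_{jj}$, so the size is $O(d^2)$. The covariance matrix of every coupling is feasible, because it is at most $n\operatorname{diag}(A_1,\dots,A_n)\le I$. If $\operatorname{Cov}\zeta=\Omega$, then (4) shows that $(T_j\zeta)_j$ is a coupling with average $\zeta$. Consequently, an $\varepsilon$-solution $W=\operatorname{Cov}(\xi_1,\dots,\xi_n)$ satisfies

$$\|W_{jj}-A_j\|_F\le\varepsilon,\qquad\|\bar\xi\|_2^2\ge\operatorname{tr}\Omega-\varepsilon,$$

where again $\bar\xi=\sum_jw_j\xi_j$.

Since $\Omega\le I$, monotonicity of the geometric mean gives $T_j\ge\sqrt\alpha\,I$. By (4), $\sum_jw_j\langle T_j^{-1},A_j\rangle=\operatorname{tr}\Omega$, and

$$\sum_jw_j\big\|T_j^{1/2}(T_j^{-1}\xi_j-\bar\xi)\big\|_2^2=\sum_jw_j\langle T_j^{-1},W_{jj}\rangle-\|\bar\xi\|_2^2\le\big(1+\sqrt{d/\alpha}\big)\varepsilon.$$

Choose $j$ with $w_j\ge1/n$. Then $\|T_j^{-1}\xi_j-\bar\xi\|_2\le(d/\alpha)^{O(1)}\sqrt\varepsilon$. Moreover, $\operatorname{Cov}(T_j^{-1}\xi_j)=T_j^{-1}W_{jj}T_j^{-1}$ is within $\varepsilon/\alpha$ of $\Omega$. By (2),

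$$\Big\|\sum_{i,j}w_iw_jW_{ij}-\Omega\Big\|_F\le(d/\alpha)^{O(1)}\sqrt\varepsilon.$$

It therefore suffices to take $\log(1/\varepsilon)=O(L+\log d)$. □

Each implication uses a bounded number of calls. The theorem thus also holds for randomized algorithms with failure probability at most $2^{-L}$.

**Corollary 6.2.** *Suppose that (i) holds. Let $F$ be an invertible matrix with $M$ nonzero entries and $\|F^{-1}\|\le2^L$, and let $F$ and $b$ have $L$-bit entries. Then $F^{-1}b$ can be computed with error $2^{-L}$ in time $M^{a+o(1)}L^{O(1)}$.*

*Proof.* There are at most $M$ unknowns. After scaling $b$ by $2^{-O(L+\log M)}$, we may assume $|F^{-1}b|\le1/2$. Let $Z$ have two diagonal blocks of order $\lceil\sqrt M\rceil$. Identify the unknowns $y$ with distinct entries of its off-diagonal block, and impose $Fy=b$ and $0\le Z\le I$, with $C=0$. This program has size $O(M)$. It is feasible, as we see by taking both diagonal blocks equal to $I/2$ and the unused entries zero. An $\varepsilon$-solution gives $|y-F^{-1}b|\le2^L\varepsilon$. Now apply (iii). □

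For systems whose order is proportional to $M$, the best general bound we know of is Kelner's [14], which is $M^2$ up to logarithmic factors. Any exponent $2a<4$ in (i) would improve this power of $M$.

Likewise, let $\omega<2.38$ be the exponent of matrix multiplication [12]. If (i) held with $2a=\omega$, then every bounded program with $M=O(N^2)$ could be solved in time $N^{\omega+o(1)}L^{O(1)}$. For comparison, the recent exponent for such sparse programs with about $N$ constraints is close to $2.9$ [20].

**Corollary 6.3.** *Let $a\ge1$ and $b\ge0$. Suppose that the problem in (i) can be solved in time $d^{2a+o(1)}\kappa^bL^{O(1)}$. Then, for $2^{-L}\le\varepsilon\le1/2$, an $\varepsilon$-solution of every normalized bounded program with $L$-bit data can be found in time $s^{a+o(1)}(s/\varepsilon)^{2cb}L^{O(1)}$, where $c$ is the constant of Theorem 5.2.*

*Proof.* Follow the proof of (i)⇒(iii). The call in Step 3 has $\kappa\le(s/\varepsilon)^{2c}$, and the calls used for matrix products have $\kappa\le3$. □

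## 7. Concluding remarks and future work

For two Gaussian measures, the barycenter is given by a matrix formula. For three, computing it to high accuracy has the same running time exponent as bounded semidefinite programming. Removing the power of $\kappa$ from the bounds for gradient methods, while keeping cubic cost in $d$, would therefore improve general semidefinite and sparse linear solvers.

The result is an equivalence between two problems, and it does not give an unconditional lower bound for either. It concerns the worst case and is consistent with fast convergence on well-conditioned data. The constant $c$ is large, so Algorithm 1 is not intended as a numerical method.

Several questions remain. The smallest possible exponent in the bound on $\kappa$ would determine the strength of Corollary 6.3. Apart from logarithmic factors, the loss $2^{O(\sqrt{\log s})}$ in the dimension comes only from Lemma 3.1, and we do not know whether it can be made polylogarithmic. Finally, Theorem 6.1 keeps $n$ fixed, and the optimal joint dependence on $n$ and $d$ is not determined here.
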